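# Order-optimal Lower Bounds on Expected Information Gain for Sensor Placement with Log-concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure-BAE expected information gain (EIG) is a linear Gaussian design criterion built from the first two moments of the parameter and a nonlinear forward map. Maio, Alexanderian, Koval, and Nicholson showed that it bounds the exact EIG from below when the prior is Gaussian. We determine what the same moments guarantee when the prior is only log-concave. For finite-dimensional problems with additive Gaussian noise, we identify the least EIG of a design that is compatible with the moments, up to universal constant factors. As a consequence, the pure-BAE EIG $\Psi^{O}$ of $k$ sensors exceeds the exact EIG by at most a constant times the factor $1+s\log(e+k/\Psi^{O})$. Here $s\in[0,1)$ is the largest share of the approximation error in the total error variance. Laplace priors attain this factor up to a constant. The main tool is a dimension-free lower bound on the mutual information between a log-concave vector and an arbitrary observation. Its proof uses stochastic localization, Letwin's third-moment bound, and the slicing theorem.

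**Key words.** Bayesian inverse problems, sensor placement, expected information gain, Bayesian approximation error, log-concave priors, stochastic localization.

## 1. Introduction

We study sensor placement for nonlinear Bayesian inverse problems with non-Gaussian priors. The exact EIG is expensive in such problems, so designs are often chosen with a surrogate. The Bayesian approximation error (BAE) approach gives a convenient one. It replaces the forward map by its best affine approximation under the prior and treats the remainder as Gaussian noise. Maio, Alexanderian, Koval, and Nicholson [18, Section 4.3] proved that, for a Gaussian prior, the resulting *pure-BAE EIG* $\Psi^{O}$ never exceeds the exact EIG $\Psi$.

Their concluding section observes that a non-Gaussian prior adds a design-independent term to the analysis, and that the lower bound is then lost. This term is the Kullback–Leibler divergence of the prior from its Gaussian fit. For a prior with $n$ independent Laplace coefficients, it leaves only

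$$\Psi\ \ge\ \Psi^{O}-\tfrac n2\log(\pi/e),$$

which becomes vacuous as the discretization is refined.

Many priors in use are log-concave without being Gaussian. Examples are truncated Besov priors [14], uniform priors on convex bodies, and Gaussian priors with convex constraints. We ask how much information the BAE statistics guarantee over this class, and answer the question up to universal constants.

**Related work.** The BAE approach goes back to [10] and was applied to non-intrusive design in [13]. For Gaussian priors, the underlying linearization is the Bussgang decomposition [4]. Bounds on the EIG that involve Fisher information matrices appear in [5].

For log-concave sources, entropy comparisons [3, 20] and the slicing theorem [11] give information bounds with an *additive* loss of a constant per dimension. Such bounds say nothing when the information per sensor is small, as is typical of ill-posed problems. Multiplicative bounds follow from the transport-entropy argument of [2] if the prior is sub-Gaussian, but a Laplace prior is not.

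Our method builds on Eldan and Lehec [7], who compared log-concave and Gaussian vectors through stochastic localization [6, 15]. Such comparisons require control of a covariance process. For isotropic measures in $\mathbb R^n$, its operator norm is now known to stay bounded with high probability up to time $c/\log n$; see the account in [19, Section 5]. Guan [8] controlled its large eigenvalues on average with trace potentials, obtaining tails of the form $\exp(-t^{-\alpha})$ for a small $\alpha>0$. Paouris and Pathak [21] used a smoothed count of small eigenvalues to prove a Gaussian comparison with a logarithmic factor and an additive defect. Their comparison runs in the opposite direction to ours and concerns Gaussian measures conditioned on convex bodies. We need an estimate for an arbitrary covariance, with the exact order of the exponent and no dimension factor. We derive one from Letwin's bound [16].

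**Contributions.** Assume a log-concave prior on $\mathbb R^n$, a square-integrable forward map, and independent additive Gaussian noise. Let $\lambda_i$ be the eigenvalues of the prior-preconditioned pure-BAE Hessian, so that $\Psi^{O}=\frac12\sum_i\log(1+\lambda_i)$. All constants below are universal.

- We prove the lower bound
$$\Psi\ \ge\ c\sum_i\frac{\log(1+\lambda_i)}{\log(e+1/\lambda_i)} .$$
It is attained up to a constant for every spectrum. It follows from an information inequality for log-concave vectors (Section 3) that, to our knowledge, is new.

- For every value of the BAE statistics and every design, we determine the least possible EIG up to a constant factor (Section 4). The extremal problems use Laplace priors and polynomial forward maps.

- We deduce that the worst-case ratio $\Psi^{O}/\Psi$ for $k$ sensors has order $1+s\log(e+k/\Psi^{O})$, with $s$ defined in (2.4). An example with two sensor types shows that the logarithm can affect which design is chosen (Section 5).

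## 2. Background

### 2.1. Notation

We write $\mathbf I$ for the identity, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the Loewner order. Functions of symmetric matrices are defined spectrally. Mutual information, differential entropy, and discrete entropy are denoted by $I(\cdot\,;\cdot)$, $h$, and $\operatorname{Ent}$, in nats. A random vector is *log-concave* if it has a log-concave density. It is *isotropic* if it has mean zero and covariance $\mathbf I$.

The following function appears throughout:

$$\psi(x)=\frac{\log(1+x)}{2\log(e+1/x)}\quad(x>0),\qquad\psi(0)=0. \tag{2.1}$$

It is continuous and increasing, and $\psi(x)\le\frac12\log(1+x)$. By Weyl's monotonicity theorem, $0\preceq A\preceq A'$ implies $\operatorname{tr}\psi(A)\le\operatorname{tr}\psi(A')$.

### 2.2. Sensor selection and the pure-BAE EIG

We use the observation model of [18]. A design $S$ with $k$ sensors produces the data

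$$\mathbf d(S)=\Pi(S)\big(\mathcal F(\mathbf m)+\mathbf e\big),\qquad \mathbf e\sim\mathcal N(\bar{\mathbf e},\Gamma_{\mathbf e}),\quad\Gamma_{\mathbf e}\succ0.$$

Here $\Pi(S)$ selects the rows indexed by $S$, and $\mathbf e$ is independent of $\mathbf m\in\mathbb R^n$. We assume that $\mathbf m$ is log-concave and $\mathbb E|\mathcal F(\mathbf m)|^2<\infty$. The exact EIG is $\Psi(S)=I(\mathbf m;\mathbf d(S))$, which is finite. The *BAE statistics* are the mean and covariance of $(\mathbf m,\mathcal F(\mathbf m))$. The noise law is regarded as fixed.

Fix $S$, put $\Gamma_S=\Pi(S)\Gamma_{\mathbf e}\Pi(S)^\top$, and define the whitened variables

$$X=\Gamma_{\mathbf{mm}}^{-1/2}(\mathbf m-\bar{\mathbf m}),\qquad F=\Gamma_S^{-1/2}\,\Pi(S)\big(\mathcal F(\mathbf m)-\bar{\mathcal F}\big).$$

Up to an invertible affine map, the data are

$$Y=F+Z=LX+\varepsilon+Z,\qquad L=\mathbb E[FX^\top],\qquad R=\operatorname{Cov}(\varepsilon). \tag{2.2}$$

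The vector $X$ is isotropic and log-concave, and $Z\sim\mathcal N(0,\mathbf I)$ is independent of it. The approximation error $\varepsilon=F-LX$ is centered and uncorrelated with $X$. The matrices $L$ and $R$ are determined by the BAE statistics. In this notation, the pure-BAE EIG of [18, Section 4.1] is

$$\Psi^{O}(S)=\tfrac12\log\det(\mathbf I+H),\qquad H=L^\top(\mathbf I+R)^{-1}L. \tag{2.3}$$

We measure nonlinearity by

$$s=\frac{\|R\|}{1+\|R\|}. \tag{2.4}$$

This is the largest fraction of the total error variance that is due to $\varepsilon$, over linear combinations of the selected measurements. We omit $S$ from the notation when it is fixed.

### 2.3. Log-concave measures and stochastic localization

Marginals and invertible affine images of log-concave vectors are log-concave, and all their moments are finite. We use two deep results about these vectors.

**Theorem 2.1 (Third Moments; Letwin [16, Theorem 1.2 and proof of Theorem 1.1]).** *If $X$ is isotropic and log-concave and $|u|=1$, then* $\big\|\mathbb E[\langle X,u\rangle XX^\top]\big\|_F^2\le8$.

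The same bound with an unspecified constant also follows from the Kannan–Lovász–Simonovits inequality; see [1].

**Theorem 2.2 (Slicing; Klartag and Lehec [11, (3) and (6)]).** *There is a universal $C_0$ such that every isotropic log-concave $X$ in $\mathbb R^j$ satisfies* $h(X)\ge\frac j2\log(2\pi e)-C_0j$.

Let $X$ be centered and log-concave, with density $p$ and covariance $\Sigma$. Let $W$ be an independent Brownian motion, and set $\theta_t=tX+W_t$. The conditional law $\mu_t$ of $X$ given $(\theta_r)_{r\le t}$ has density proportional to $e^{\langle\theta_t,x\rangle-t|x|^2/2}p(x)$. Denote its mean by $a_t$ and its covariance by $A_t\succ0$.

The process $B_t=\theta_t-\int_0^ta_r\,dr$ is a Brownian motion in the filtration of $\theta$. The filtering equation, applied to polynomials of degrees one and two, gives

$$da_t=A_t\,dB_t,\qquad dA_t=\sum_l M_{l,t}\,dB_{l,t}-A_t^2\,dt, \tag{2.5}$$

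where $M_{l,t}=\int(x-a_t)_l\,(x-a_t)(x-a_t)^\top d\mu_t(x)$. See [12] and [17, Chapter 8].

By the Brascamp–Lieb inequality, every exponential tilt of $\mu_t$ has covariance at most $\mathbf I/t$. Integrating this bound on the Hessian of the log-Laplace transform yields

$$\int e^{\langle v,x-a_t\rangle}\,d\mu_t(x)\le e^{|v|^2/(2t)},\qquad v\in\mathbb R^n,\ t>0. \tag{2.6}$$

## 3. An information inequality for log-concave priors

We first bound the large eigenvalues of $A_t$. This lets us split $X$ into a sub-Gaussian part and a small remainder. The information inequality follows by applying the splitting to a rescaled copy of $X$.

### 3.1. Large eigenvalues of the covariance process

As in [8], we apply Itô's formula to a trace potential and charge each third-moment term to its largest eigenvalue. Our potential is built from $x e^{-b/x}$, with $b$ increasing in time.

**Lemma 3.1 (Large Eigenvalues).** *Let $X$ be centered and log-concave with covariance $\Sigma$, and let $T=1/150$. Then*

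$$\mathbb E\int_0^T\operatorname{tr}\big(A_t^2e^{-2A_t^{-1}}\big)\,dt\ \le\ 2\operatorname{tr}\big(\Sigma e^{-\Sigma^{-1}}\big).$$

*Proof.* For $b,x>0$, let $f_b(x)=xe^{-b/x}$. Then

$$\partial_bf_b(x)=-e^{-b/x},\qquad f_b'(x)=\Big(1+\frac bx\Big)e^{-b/x}=\int_{b/x}^\infty ye^{-y}\,dy. \tag{3.1}$$

Set $b=b(t)=(1-75t)^{-1}$. Thus $\dot b=75b^2$, and $1\le b\le2$ on $[0,T]$. We compute the drift of $V_t=\operatorname{tr}f_{b(t)}(A_t)$.

Fix $t$, and let $(\alpha_i,u_i)$ be the eigenpairs of $A_t$. The coordinates $z_i=\langle x-a_t,u_i\rangle/\sqrt{\alpha_i}$ are isotropic and log-concave under $\mu_t$. By Theorem 2.1, the symmetric tensor $\tau_{ijl}=\int z_iz_jz_l\,d\mu_t$ satisfies

$$\sum_{j,l}\tau_{ijl}^2\le8\qquad\text{for every }i. \tag{3.2}$$

Write $f_b'[\alpha,\alpha']$ for the divided difference of $f_b'$, equal to $f_b''(\alpha)$ when $\alpha=\alpha'$. The second derivative of $\operatorname{tr}f_b$ at $A_t$ in a symmetric direction $M$ is $\sum_{i,j}f_b'[\alpha_i,\alpha_j](u_i^\top Mu_j)^2$. Also, $\sum_l(u_i^\top M_{l,t}u_j)^2=\sum_l\alpha_i\alpha_j\alpha_l\tau_{ijl}^2$. By (2.5) and Itô's formula, the drift of $V_t$ is

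$$-\dot b\sum_ie^{-b/\alpha_i}-\sum_i\alpha_i^2f_b'(\alpha_i)+\frac12\sum_{i,j,l}\alpha_i\alpha_j\alpha_l\,f_b'[\alpha_i,\alpha_j]\,\tau_{ijl}^2. \tag{3.3}$$

Consider one triple $(i,j,l)$, and put $\alpha=\max(\alpha_i,\alpha_j,\alpha_l)$. By (3.1), the quantity $\alpha_i\alpha_jf_b'[\alpha_i,\alpha_j]$ equals $b$ times the average of $ye^{-y}$ over the interval with endpoints $b/\alpha_i$ and $b/\alpha_j$. On that interval $y\ge b/\alpha$. Since $(1+y)e^{-y}$ is decreasing, we have $ye^{-y}\le(1+y)e^{-y}\le f_b'(\alpha)$ there. Therefore

$$\alpha_i\alpha_j\alpha_l\,f_b'[\alpha_i,\alpha_j]\le b\alpha f_b'(\alpha)\le\omega_i+\omega_j+\omega_l,\qquad\omega_i:=b(\alpha_i+b)e^{-b/\alpha_i}.$$

By (3.2) and the symmetry of $\tau$, the last term of (3.3) is at most $12\sum_i\omega_i$. Hence the drift is at most

$$\sum_ie^{-b/\alpha_i}\big(-63b^2+11b\alpha_i-\alpha_i^2\big)\ \le\ -\frac12\sum_i\alpha_i^2e^{-2/\alpha_i}.$$

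Here we used $11b\alpha_i\le\frac12\alpha_i^2+\frac{121}2b^2$ and $b\le2$.

Let $\sigma_j\uparrow\infty$ be stopping times that localize the martingale part of $V$. Since $V\ge0$,

$$\frac12\,\mathbb E\int_0^{T\wedge\sigma_j}\operatorname{tr}\big(A_t^2e^{-2A_t^{-1}}\big)\,dt\le V_0=\operatorname{tr}\big(\Sigma e^{-\Sigma^{-1}}\big).$$

Monotone convergence completes the proof. ∎

### 3.2. A sub-Gaussian decomposition

The next result follows the martingale splitting idea of [7]. Lemma 3.1 makes the remainder dimension-free.

**Proposition 3.2 (Decomposition).** *Let $X$ be centered and log-concave with covariance $\Sigma$. Then $X=G+N$, where $G$ and $N$ are functions of $X$ and an independent Brownian motion, and*

$$\mathbb Ee^{\langle v,G\rangle}\le e^{151|v|^2/2}\ \ \text{for all }v,\qquad\mathbb E|N|^2\le3\operatorname{tr}\big(\Sigma e^{-\Sigma^{-1}}\big).$$

*Consequently, for every $Y$ jointly distributed with $X$,*

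$$\big(\mathbb E\,|\mathbb E[X\mid Y]|^2\big)^{1/2}\le\sqrt{302\,I(X;Y)}+\sqrt{3\operatorname{tr}\big(\Sigma e^{-\Sigma^{-1}}\big)}. \tag{3.4}$$

*Proof.* With $T=1/150$, define

$$N=\int_0^T(A_t-10\,\mathbf I)_+\,dB_t,\qquad G=(X-a_T)+\int_0^T\min(A_t,10)\,dB_t.$$

Then $X=G+N$ by (2.5). Since $(\alpha-10)_+^2\le e^{1/5}\alpha^2e^{-2/\alpha}$ and $2e^{1/5}<3$, the Itô isometry and Lemma 3.1 give the bound on $N$.

To bound $G$, condition on $(\theta_t)_{t\le T}$ and apply (2.6) to $X-a_T$. The remaining stochastic integral has an integrand of norm at most $10$. Its exponential supermartingale gives

$$\mathbb Ee^{\langle v,G\rangle}\le\exp\Big(\frac{|v|^2}2\Big(\frac1T+100\,T\Big)\Big)\le e^{151|v|^2/2}.$$

For (3.4), take $W$ independent of $(X,Y)$. Then $I(G;Y)\le I(X,W;Y)=I(X;Y)$. By the Donsker–Varadhan formula, for almost every $y$,

$$\mathcal D_{\rm KL}\big(P_{G\mid Y=y}\,\|\,P_G\big)\ge\sup_v\Big\{\langle v,\mathbb E[G\mid Y=y]\rangle-\frac{151}2|v|^2\Big\}=\frac{|\mathbb E[G\mid Y=y]|^2}{302}.$$

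Averaging gives $\mathbb E|\mathbb E[G\mid Y]|^2\le302\,I(X;Y)$. Since $\mathbb E|\mathbb E[N\mid Y]|^2\le\mathbb E|N|^2$, the triangle inequality proves (3.4). ∎

### 3.3. The spectral bound

**Theorem 3.3 (Information Inequality).** *There is a universal $C_1$ with the following property. Let $X$ be isotropic and log-concave, let $Y$ satisfy $I(X;Y)<\infty$, and put $K=\operatorname{Cov}(\mathbb E[X\mid Y])$. Then $K\prec\mathbf I$ and*

$$\operatorname{tr}\psi\big(K(\mathbf I-K)^{-1}\big)\le C_1\,I(X;Y).$$

*Proof.* Write $\mathcal I=I(X;Y)$. Rotate $X$ so that $K=\operatorname{diag}(\kappa_i)$, with $0\le\kappa_i\le1$. If $\kappa_i=1$, then $X_i$ is a function of $Y$, which contradicts $\mathcal I<\infty$. Coordinates with $\kappa_i=0$ contribute nothing. Discarding them preserves log-concavity and does not increase $\mathcal I$, so we assume that all $\kappa_i>0$.

Set $\ell_i=\log(48/\kappa_i)$ and $\Xi=\sum_i\kappa_i/\ell_i$. Apply (3.4) to the vector with coordinates $X_i/\sqrt{\ell_i}$, whose covariance is $\operatorname{diag}(1/\ell_i)$. The left side is $\sqrt\Xi$. The last term is

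$$\Big(3\sum_ie^{-\ell_i}/\ell_i\Big)^{1/2}=\tfrac14\sqrt\Xi .$$

Hence $\frac34\sqrt\Xi\le\sqrt{302\,\mathcal I}$, and

$$\sum_i\frac{\kappa_i}{\log(48/\kappa_i)}\le540\,\mathcal I. \tag{3.5}$$

For $\kappa<1/2$, we have $-\frac12\log(1-\kappa)\le\kappa$ and

$$\log\Big(e+\frac{1-\kappa}{\kappa}\Big)\ge\max\Big(1,\log\frac1\kappa\Big)\ge\frac15\log\frac{48}\kappa .$$

By (3.5), the indices with $\kappa_i<1/2$ contribute at most $2700\,\mathcal I$ to the trace.

Let $J=\{i:\kappa_i\ge1/2\}$. By (3.5), $|J|\le1080\log(96)\,\mathcal I\le5000\,\mathcal I$. The error $X_J-\mathbb E[X_J\mid Y]$ has covariance $\operatorname{diag}(1-\kappa_i)_{i\in J}$. The Gaussian maximum entropy bound and Theorem 2.2 give

$$\mathcal I\ge h(X_J)-h(X_J\mid Y)\ge\frac12\sum_{i\in J}\log\frac1{1-\kappa_i}-C_0|J|.$$

Since $\psi(\kappa/(1-\kappa))\le\frac12\log\frac1{1-\kappa}$, the indices in $J$ contribute at most $(1+5000\,C_0)\,\mathcal I$. ∎

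## 4. The least EIG compatible with the BAE statistics

### 4.1. A discounted criterion

The linear response $L$ can arise in two ways. Part of it can come from a linear map observed through the measurement noise. The rest can come from a nonlinear map whose deviation from linearity is covered by $R$. We will see that the second part can carry less information, by a logarithmic factor. This motivates the criterion

$$\Phi(S)=\min\Big\{\tfrac12\log\det(\mathbf I+P^\top P)+\operatorname{tr}\psi(Q^\top Q)\ :\ P,Q\in\mathbb R^{k\times n},\ L=P+R^{1/2}Q\Big\}. \tag{4.1}$$

The minimum exists because the objective is continuous and coercive. It depends only on the BAE statistics and the noise covariance.

The choice $P=(\mathbf I+R)^{-1}L$, $Q=R^{1/2}P$ is feasible and satisfies $P^\top P+Q^\top Q=H$. Each term of the objective is then at most $\Psi^{O}$, so

$$\Phi\le2\Psi^{O}. \tag{4.2}$$

### 4.2. The lower bound

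**Theorem 4.1 (Lower Bound).** *There is a universal $c>0$ such that, for every log-concave prior, every square-integrable $\mathcal F$, and every design $S$,*

$$\Psi(S)\ge c\,\Phi(S)\qquad\text{and}\qquad\Psi(S)\ge c\,\operatorname{tr}\psi(H).$$

*Proof.* We work in the model (2.2). Let $K=\operatorname{Cov}(\mathbb E[X\mid Y])$ and $D=K(\mathbf I-K)^{-1}$. Theorem 3.3 gives

$$\operatorname{tr}\psi(D)\le C_1\Psi. \tag{4.3}$$

The best linear estimator of $X$ from $Y$ has covariance $H(\mathbf I+H)^{-1}$, so $K\succeq H(\mathbf I+H)^{-1}$. The ordered eigenvalues of $D$ therefore dominate those of $H$. This proves the second inequality.

For the first inequality, we construct a feasible pair in (4.1). Let $\Delta=X-\mathbb E[X\mid Y]$. Then $\operatorname{Cov}(\Delta)=\mathbb E[X\Delta^\top]=\mathbf I-K$. Using a pseudoinverse, write $\varepsilon=R^{1/2}\zeta$, where $\zeta$ is centered, uncorrelated with $X$, and has covariance at most $\mathbf I$. Since $\mathbb E[Y\Delta^\top]=0$,

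$$0=L(\mathbf I-K)+\mathbb E[Z\Delta^\top]+R^{1/2}\,\mathbb E[\zeta\Delta^\top].$$

Thus $L=P+R^{1/2}Q$, with

$$P=-\mathbb E[Z\Delta^\top](\mathbf I-K)^{-1},\qquad Q=-\mathbb E[\zeta\Delta^\top](\mathbf I-K)^{-1}.$$

Both $Z$ and $\zeta$ are uncorrelated with $X$. In these expectations we may therefore replace $\Delta$ by $\Delta-(\mathbf I-K)X$, whose covariance is $K(\mathbf I-K)$. The Cauchy–Schwarz inequality gives

$$P^\top P\preceq D,\qquad Q^\top Q\preceq D. \tag{4.4}$$

In particular, $\operatorname{tr}\psi(Q^\top Q)\le C_1\Psi$.

We need a second bound on $P$. We have $\mathbb E[\Delta\mid Y]=0$ and $Z-\mathbb E[Z\mid Y]=-(F-\mathbb E[F\mid Y])$. Hence

$$P(\mathbf I-K)^{1/2}=\mathbb E\Big[\big(F-\mathbb E[F\mid Y]\big)\big((\mathbf I-K)^{-1/2}\Delta\big)^\top\Big].$$

The vector $(\mathbf I-K)^{-1/2}\Delta$ is isotropic, so Bessel's inequality gives

$$\big\|P(\mathbf I-K)^{1/2}\big\|_F^2\le\mathbb E\big|F-\mathbb E[F\mid Y]\big|^2\le2\Psi. \tag{4.5}$$

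The last step uses the identity of [9],

$$\Psi=I(F;F+Z)=\frac12\int_0^1\mathbb E\big|F-\mathbb E[F\mid\sqrt\gamma F+Z]\big|^2\,d\gamma,$$

whose integrand is nonincreasing in $\gamma$.

Let $(\kappa_i,u_i)$ be the eigenpairs of $K$. By Hadamard's inequality and (4.4),

$$\frac12\log\det(\mathbf I+P^\top P)\le\frac12\sum_i\log\big(1+|Pu_i|^2\big)\le\sum_{\kappa_i<1/2}(1-\kappa_i)|Pu_i|^2+\frac12\sum_{\kappa_i\ge1/2}\log\frac1{1-\kappa_i}.$$

The first sum is at most $2\Psi$ by (4.5). The second term is at most $2\operatorname{tr}\psi(D)$, because $\frac12\log(1+x)\le2\psi(x)$ for $x\ge1$. With (4.3), we obtain $\Phi\le(2+3C_1)\Psi$. ∎

### 4.3. A matching construction

By a *Laplace prior* we mean an invertible affine image of a vector of independent Laplace variables. Prescribed BAE statistics are *admissible* if the joint covariance is positive semidefinite and $\Gamma_{\mathbf{mm}}\succ0$. Let $\underline\Psi(S)$ be the infimum of $\Psi(S)$ over all log-concave priors and square-integrable forward maps with the prescribed statistics.

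**Theorem 4.2 (Least EIG).** *For all admissible BAE statistics and every design $S$,*

$$c\,\Phi(S)\le\underline\Psi(S)\le12\,\Phi(S).$$

*Both bounds remain valid if the infimum is restricted to Laplace priors and polynomial forward maps.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, let $(P,Q)$ attain (4.1). Take a singular value decomposition $Q=\sum_{i\le r}g_iw_iv_i^\top$ with $g_i>0$, and extend the $v_i$ to an orthonormal basis of $\mathbb R^n$. Let $X=\sum_{i\le n}\xi_iv_i$, where the $\xi_i$ are independent centered Laplace variables of unit variance.

With the odd quantizers $q_g$ of Lemma A.1, define

$$F_0=PX+R^{1/2}\sum_{i\le r}q_{g_i}(\xi_i)\,w_i.$$

Then $\mathbb EF_0=0$ and $\mathbb E[F_0X^\top]=P+R^{1/2}Q=L$. The residual is

$$F_0-LX=R^{1/2}\sum_{i\le r}\big(q_{g_i}(\xi_i)-g_i\xi_i\big)w_i,$$

and its covariance $R_0$ satisfies $R_0\preceq R$.

We supply the missing covariance on a rare event. For small $\delta>0$, choose $2k$ disjoint symmetric sets $E_j^\pm\subset\mathbb R$, each of probability $\delta/2$ under the law of $\xi_1$. Let $\chi\in\mathbb R^k$ have coordinates

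$$\chi_j=\delta^{-1/2}\big(\mathbf 1_{E_j^+}-\mathbf 1_{E_j^-}\big)(\xi_1).$$

The vector $\chi$ is isotropic, and $\operatorname{Ent}(\chi)\to0$ as $\delta\to0$. It is an even function of $X$, while $F_0$ is odd. Since $X$ is symmetric, $\chi$ is uncorrelated with both $X$ and $F_0$. Thus $F=F_0+(R-R_0)^{1/2}\chi$ has exactly the statistics $(L,R)$.

Let $U$ be the discrete random vector consisting of $\chi$ and all the $q_{g_i}(\xi_i)$. The difference $F-PX$ is a function of $U$, so

$$
\begin{aligned}
I(X;F+Z)&\le\operatorname{Ent}(U)+I(X;F+Z\mid U)\\
&=\operatorname{Ent}(U)+h(PX+Z\mid U)-h(Z)\\
&\le\operatorname{Ent}(\chi)+12\operatorname{tr}\psi(Q^\top Q)+\tfrac12\log\det(\mathbf I+P^\top P).
\end{aligned}
$$

The last line uses Lemma A.1 and the Gaussian maximum entropy bound. The right side is at most $12\Phi+\operatorname{Ent}(\chi)$. By Lemma A.2, we may replace $F$ by a polynomial map with the same statistics, at an arbitrarily small cost in information.

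Undoing the whitening gives the prior and the components of $\mathcal F$ indexed by $S$. It remains to define the other components, which do not affect $\Psi(S)$. Let $\Gamma$ be the prescribed covariance of the full unwhitened approximation error, and let $\varepsilon_S$ be the part already constructed. Set

$$\varepsilon_{S^c}=\Gamma_{S^cS}\Gamma_{SS}^{+}\,\varepsilon_S+\big(\Gamma_{S^cS^c}-\Gamma_{S^cS}\Gamma_{SS}^{+}\Gamma_{SS^c}\big)^{1/2}\zeta',$$

where $\zeta'$ consists of orthonormal polynomials orthogonal to $\varepsilon_S$ and to all affine functions. Adding the prescribed affine part gives a polynomial map with all the required statistics. Letting $\delta\to0$ completes the proof. ∎

**Remark 4.1.** A maximizer of $\Phi$ over any family of feasible designs therefore maximizes the worst-case EIG $\underline\Psi$ up to a universal factor. The extremal prior and map may depend on the design.

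### 4.4. Closed-form consequences

When the approximation error dominates the measurement noise, the minimization in (4.1) can be avoided.

**Corollary 4.3 (Spectral Formula).** *If $R\succeq\mathbf I$, then*

$$c\operatorname{tr}\psi(H)\le\underline\Psi\le48\operatorname{tr}\psi(H).$$

*In particular, the second bound of Theorem 4.1 is optimal up to a constant for every spectrum of $H$.*

*Proof.* The lower bound is in Theorem 4.1. Take $P=0$ and $Q=R^{-1/2}L$. Then $Q^\top Q\preceq2H$. Since $\psi(2x)\le4\psi(x)$, we have $\Phi\le4\operatorname{tr}\psi(H)$, and Theorem 4.2 applies. Any spectrum $(\lambda_i)$ occurs with $R=\mathbf I$ and $L=\operatorname{diag}(\sqrt{2\lambda_i})$. ∎

We next compare the exact EIG with the pure-BAE EIG itself.

**Corollary 4.4 (Worst-case Overestimate).** *Suppose that $\Psi^{O}>0$, and put $\Lambda=\log(e+k/\Psi^{O})$. For every log-concave prior and square-integrable forward map,*

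$$\Psi\ge\frac c{12}\cdot\frac{\Psi^{O}}{1+s\Lambda}.$$

*Conversely, for all $k\ge1$, $s\in[0,1)$, and $\Psi^{O}>0$, there is a problem with these values, a Laplace prior, and a polynomial forward map for which* $\Psi\le145\,\Psi^{O}/(1+s\Lambda)$.

*Proof.* Let $(P,Q)$ attain (4.1), and let $x_i$ be the nonzero eigenvalues of $Q^\top Q$. There are at most $k$ of them. We have $H\preceq2P^\top P+2sQ^\top Q$. The function $A\mapsto\log\det(\mathbf I+A)$ is monotone and subadditive on positive semidefinite matrices, so

$$\Psi^{O}\le\log\det(\mathbf I+P^\top P)+\sum_i\log(1+sx_i).$$

Put $\eta=\Psi^{O}/(2k)$. The terms with $x_i\le\eta$ sum to at most $\Psi^{O}/2$. If $x_i\ge1$, then $\log(1+sx_i)\le3\psi(x_i)$. If $\eta<x_i<1$, then

$$\log(1+sx_i)\le\frac{s\log(1+x_i)}{\log2}\le3s\log(e+1/\eta)\,\psi(x_i)\le6s\Lambda\,\psi(x_i).$$

Hence $\Psi^{O}\le12(1+s\Lambda)\Phi$, and Theorem 4.1 gives the first claim.

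For the converse, take $n=k$, $R=\frac s{1-s}\mathbf I$, and $L=\sqrt{\lambda/(1-s)}\,\mathbf I$, where $\frac k2\log(1+\lambda)=\Psi^{O}$. By Theorem 4.2, it suffices to show that $\Phi\le12\Psi^{O}/(1+s\Lambda)$. If $s\Lambda\le5$, this follows from (4.2).

If $s\Lambda>5$, then $\Lambda>5$ and $\lambda\le4\Psi^{O}/k\le5e^{-\Lambda}$. Thus $\lambda/s\le\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$. Choosing $P=0$ gives

$$\Phi\le k\,\psi(\lambda/s)\le\frac{k\lambda}{s\Lambda}\le\frac{4\Psi^{O}}{s\Lambda}\le\frac{5\Psi^{O}}{1+s\Lambda}.\qquad∎$$

**Remark 4.2.** For a linear forward map, $R=0$ and $\Phi=\Psi^{O}$. Theorem 4.1 and the maximum entropy bound then give $c\,\Psi^{O}\le\Psi\le\Psi^{O}$. An $\alpha$-approximate design for the Gaussian formula is therefore a $c\alpha$-approximate design for the exact EIG under every log-concave prior with the same covariance. With uncorrelated noise, this transfers the greedy guarantees discussed in [18] to such priors.

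**Remark 4.3.** The spectral bound can be much stronger than Corollary 4.4. Suppose that the eigenvalues of $H$ above a level $\eta$ account for half of $\Psi^{O}$. Then Theorem 4.1 gives $\Psi\ge c\,\Psi^{O}/(2\log(e+1/\eta))$, regardless of the number of sensors.

**Remark 4.4.** Some assumption on the prior is needed. A prior uniform on $\{-1,1\}$ has $\Psi\le\log2$, whereas $\Phi$ tends to infinity with the gain of a linear sensor.

## 5. An example with two sensor types

Let $k\ge3$, and let $\mathbf m=(\xi_0,\dots,\xi_k)$ have independent centered Laplace coordinates of unit variance. All sensors have independent standard Gaussian noise, and the budget is $k$.

There is one sensor of the first type. It costs $k$ and measures $\xi_0$. For this sensor, $\Psi^{O}=\Phi=\frac12\log2$. Since $h(\xi_0)=\frac12\log(2e^2)$, the entropy power inequality gives

$$\Psi\ge\tfrac12\log(1+e/\pi)>0.3.$$

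There are $k$ sensors of the second type, each of cost one. Sensor $i$ is the threshold detector $q_g(\xi_i)$ of Lemma A.1, with $g^2=2/k$. The design containing all of them has $L^\top L$ with $k$ nonzero eigenvalues equal to $g^2$, and $R=(1-g^2)\mathbf I$. Hence

$$\Psi^{O}=\frac k2\log\frac k{k-1}>\frac12 .$$

This design is the unique feasible maximizer of the pure-BAE EIG. Under a Gaussian prior, any forward map with the same statistics would give it more than half a nat [18]. Here, however, (A.1) gives

$$\Psi\le\sum_{i=1}^k\operatorname{Ent}\big(q_g(\xi_i)\big)\le\frac6{\log(ek)}.$$

Maximizing the pure-BAE EIG thus loses a factor of order at least $\log k$ against the linear sensor. The discounted criterion detects this from the statistics alone. Every design of the second type has $\Phi\le k\,\psi(2/(k-2))=O(1/\log k)$, so $\Phi$ selects the linear sensor for all large $k$.

## 6. Conclusions

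For log-concave priors and additive Gaussian noise, the BAE statistics guarantee an EIG of order $\Phi$, and no bound based on those statistics can improve on this by more than a constant factor. The Gaussian lower bound of [18] survives in multiplicative form, uniformly in the discretization. The loss beyond a constant is logarithmic, and it requires both weakly informed directions and nonlinearity.

The results have three limitations. The constant $c$ is small and has not been optimized, so the bounds describe scaling and are not sharp numerical certificates. We give no efficient algorithm for the nonconvex problem (4.1), although $\operatorname{tr}\psi(H)$ needs only the eigenvalues of $H$. Finally, the extremal forward maps are constructed for the purpose, and a particular PDE may admit a better bound.

## Appendix A. Auxiliary results for the construction

**Lemma A.1 (Laplace Quantizers).** *Let $\xi$ have density $2^{-1/2}e^{-\sqrt2|x|}$. For every $g>0$, there is an odd function $q_g$ with countably many values such that*

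$$\mathbb E[\xi\,q_g(\xi)]=g,\qquad\mathbb E\big(q_g(\xi)-g\xi\big)^2\le1,\qquad\operatorname{Ent}\big(q_g(\xi)\big)\le12\,\psi(g^2).$$

*If $g^2\le2/e$, then $q_g$ takes three values, $\mathbb E\,q_g(\xi)^2=1$, and*

$$\operatorname{Ent}\big(q_g(\xi)\big)\le\frac{3g^2}{\log(2e/g^2)}. \tag{A.1}$$

*Proof.* Suppose first that $g^2\le2/e$. Choose $t\ge1$ with $g^2=\frac12(t+1)^2e^{-t}$, and set

$$q_g(x)=e^{t/2}\operatorname{sgn}(x)\,\mathbf 1\{\sqrt2|x|>t\}.$$

The variable $\sqrt2|\xi|$ is standard exponential. Hence $\mathbb Eq_g^2=1$ and $\mathbb E[\xi q_g]=(t+1)e^{-t/2}/\sqrt2=g$. The residual variance is $1-g^2$. Moreover,

$$\operatorname{Ent}(q_g)\le e^{-t}(t+1+\log2)\le\tfrac32e^{-t}(t+1)=\frac{3g^2}{t+1}.$$

Since $e^t\ge2/g^2$, this proves (A.1). Now $g^2\le\log(1+g^2)/\log2$ and $2e/g^2\ge e+1/g^2$. The entropy is therefore at most $(6/\log2)\,\psi(g^2)\le9\,\psi(g^2)$.

Suppose next that $g^2>2/e$. Put $\delta=2/\sqrt{1+g^2}$ and $j=\lfloor|\xi|/\delta\rfloor$. Let $\bar\xi$ be the conditional mean of $\xi$ given $(\operatorname{sgn}\xi,j)$. Then

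$$\beta:=\mathbb E(\xi-\bar\xi)^2\le\frac{\delta^2}4=\frac1{1+g^2},\qquad\mathbb E[\xi\bar\xi]=\mathbb E\bar\xi^2=1-\beta .$$

Set $q_g(\xi)=g\bar\xi/(1-\beta)$. It satisfies $\mathbb E[\xi q_g]=g$, and its residual variance is $g^2\beta/(1-\beta)\le1$.

A nonnegative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. Since $\mathbb Ej\le\sqrt{1+g^2}/(2\sqrt2)$,

$$\operatorname{Ent}(q_g)\le\log2+\log\big(e(1+\mathbb Ej)\big)\le2+\tfrac12\log(1+g^2).$$

In this range, $\frac12\log(1+g^2)\ge0.275$ and $\log(e+1/g^2)\le1.41$. The entropy is therefore at most $(1+2/0.275)(1.41)\,\psi(g^2)\le12\,\psi(g^2)$. ∎

The continuity argument in the next lemma is in the spirit of [22].

**Lemma A.2 (Polynomial Approximation).** *Let $X$ be isotropic and log-concave, and let $F=F(X)\in\mathbb R^k$ be centered and square-integrable. There are centered polynomial maps $F_j(X)$ with the same $L$ and $R$ as $F$ such that*

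$$\limsup_{j\to\infty}I(X;F_j+Z)\le I(X;F+Z).$$

*Proof.* Write $F=LX+C\zeta$, where $C$ is a matrix and the components of $\zeta$ are orthonormal and orthogonal to all affine functions of $X$. Polynomials are dense in $L^2$, because $X$ has a finite exponential moment.

Approximate $\zeta$ by polynomials and subtract their projections onto the affine functions. The Gram matrix of the result tends to $\mathbf I$. Multiplying by its inverse square root gives polynomial vectors $\zeta_j\to\zeta$ in $L^2$ with the same orthogonality properties. Then $F_j=LX+C\zeta_j$ has the required statistics, and $\delta_j^2:=\mathbb E|F_j-F|^2\to0$.

Let $p$ be the density of $Y=F+Z$. Direct differentiation gives

$$\nabla\log p(y)=-\mathbb E[Z\mid Y=y],\qquad-\nabla^2\log p(y)=\mathbf I-\operatorname{Cov}(F\mid Y=y)\preceq\mathbf I .$$

In particular, $\mathbb E|\nabla\log p(Y)|^2\le k$. Nonnegativity of the Kullback–Leibler divergence and Taylor's formula now yield

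$$h(F_j+Z)\le-\mathbb E\log p(F_j+Z)\le h(F+Z)+\sqrt k\,\delta_j+\tfrac12\delta_j^2 .$$

Subtracting $h(Z)$ proves the claim. ∎
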